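# Collapsing Bandits Are Indexable beyond Threshold Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Whittle indexability of Collapsing Bandits, the restless multi-armed bandit (RMAB) model of Mate et al. in which playing an arm reveals a hidden binary state. Their main theorem gives indexability for a linear reward, provided that a single-threshold policy is optimal at every subsidy. We go beyond it in three ways. (i) We prove indexability for every convex and every concave reward of the belief, at every discount factor. Single-threshold policies need not be optimal for these rewards. We also determine exactly which transition probabilities and discount factors give indexability for all bounded rewards. (ii) We prove indexability, with an index formula, for any arm whose activation has a binary outcome that determines its gain and its restart distribution. The state space and the passive dynamics are arbitrary. (iii) We show that indexability can fail for a smooth increasing reward with one inflection point, and for arms with three outcomes. Under mild conditions, the positive results also give nested optimal policies for the average reward criterion.

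## 1 Introduction

**Motivation.** A health worker can contact only a few of her patients each day. A contact tells her whether the patient is taking his medication, and it makes him more likely to take it tomorrow. Between contacts she has only a belief. Mate et al. [1] introduced *Collapsing Bandits* to model this problem.

The usual way to schedule such contacts is the Whittle index [2]. It is defined only for *indexable* arms, for which a larger subsidy for passivity never makes acting optimal again. Theorem 1 of [1] states that a Collapsing Bandit is indexable if, at every subsidy, some optimal policy acts on just one side of a belief threshold.

Two natural modelling choices fall outside that theorem. First, a planner who cares about risk or equity uses a nonlinear reward of the belief [4]. Already for a quadratic reward, the optimal policy can have two thresholds. Second, the unobserved process need not be a two-state Markov chain. Its information state then has no natural order in which to place a threshold.

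Our contributions are: (i) an indexability theorem for nonlinear rewards that does not need single-threshold optimality (Thm. 1), (ii) an indexability theorem and index formula for arbitrary passive dynamics (Thm. 2), (iii) an extension to average reward (Thm. 3), and (iv) counterexamples that mark the limits of Thms. 1 and 2 (Thm. 4).

## 2 Restless Multi-Armed Bandits

In an RMAB, a planner activates a fixed number of arms in each round. An arm has a state space $\mathcal X$, a passive kernel $P$, an active kernel $Q$, and a bounded reward $r(x,a)$. Action $a=1$ is active and $a=0$ is passive. All functions are taken to be measurable.

Given a discount factor $\beta\in(0,1)$ and a subsidy $m$ for passivity, the value function is the unique bounded solution of

$$V_m=\max\{\,r(\cdot,0)+m+\beta PV_m,\;\; r(\cdot,1)+\beta QV_m\,\}. \tag{1}$$

A stationary policy is optimal exactly when it attains the maximum in every state [14]. Let $\Delta_m(x)$ be the active term minus the passive term. We call $x$ a *tie* if $\Delta_m(x)=0$.

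Define the value of never acting and the *gain* from acting once by

$$R=\sum_{t\ge0}\beta^tP^t r(\cdot,0),\qquad c=r(\cdot,1)-r(\cdot,0)+\beta(Q-P)R .$$

Then $U_m=V_m-R-m/(1-\beta)$ is the unique bounded solution of

$$U_m=\max\{\beta PU_m,\;g_m\},\qquad g_m=c-m+\beta QU_m . \tag{2}$$

We have $\Delta_m=g_m-\beta PU_m$ and $0\le U_m\le(\sup c-m)^+/(1-\beta)$.

**Related work.** Liu and Zhao [3] prove indexability for two latent states, action-independent transitions and a linear reward. Mate et al. [1] allow action-dependent transitions and give sufficient conditions for threshold optimality. Mate, Perrault and Tambe [4] treat nondecreasing nonlinear rewards, again through sufficient conditions for a single threshold. Chen, Liew and Shao [5] prove average-reward indexability for convex rewards when transitions do not depend on the action. They also cover negatively correlated chains, which our Thm. 1 does not. The papers [4] and [5] are the closest predecessors of Thm. 1.

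Akbarzadeh and Mahajan [6] prove indexability when activation restarts the arm from one fixed distribution. Thm. 2 contains this result. They also show that every finite arm is indexable for $\beta<1/2$ [7]. Liu, Weber and Zhao [8] derive indices for a class of reset processes. Niño-Mora and Pellitero García [9] do so for an adherence model with a single reset belief. Meshram, Krishna and Kaza [10] give sufficient conditions for three-state Collapsing Bandits in terms of the discount factor and the transition matrices.

We borrow three tools. The marginal work of a policy comes from Niño-Mora's work on partial conservation laws [11]. Describing a family of stopping problems by one critical level per state goes back to Whittle [12]; see also Bank and Föllmer [13]. The vanishing discount method is standard and is used in [1, 3].

## 3 Collapsing Bandits

An arm of a Collapsing Bandit has a latent state $\omega\in\{0,1\}$, which is observed when the arm is active. From state $\omega$, the next state is $1$ with probability $p_\omega$ if the arm is passive and $q_\omega$ if it is active. We call the arm *standard* if

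$$0<p_0<p_1<1,\qquad 0<q_0<q_1<1,\qquad p_1\le q_1 .$$

Every arm satisfying the constraints of [1] is standard.

**Belief-State MDP Representation.** Let $b$ be the probability of latent state $1$. For a standard arm, put $\lambda=p_1-p_0$ and $b_*=p_0/(1-\lambda)$. A passive round maps $b$ to

$$\tau b=p_0+\lambda b,\qquad\text{so that}\qquad \tau^tb=b_*+\lambda^t(b-b_*).$$

An active round maps $b$ to $q_1$ with probability $b$, and to $q_0$ otherwise. *Chain* $\omega$ is the set $\{\tau^tq_\omega:t\ge0\}$, and the state space $\mathcal B$ is the union of the two chains. Since $b_*<p_1\le q_1$, chain 1 decreases to $b_*$, and $q_1=\max\mathcal B$.

The reward in [1] is $r(b,a)=b$. We allow any bounded $r(b,a)$. By a *reward* $\rho$ we mean the case $r(b,0)=r(b,1)=\rho(b)$.

**General Passive Dynamics.** Our second model keeps the binary collapse and drops all assumptions on what happens between activations.

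**Definition 1 (Binary-outcome arms).** An arm is a *binary-outcome arm* if there are a function $b:\mathcal X\to[0,1]$, distributions $\nu_0,\nu_1$ on $\mathcal X$, and constants $c_0,c_1$ such that

$$Q(x,\cdot)=(1-b(x))\,\nu_0+b(x)\,\nu_1, \tag{3}$$

$$c(x)=(1-b(x))\,c_0+b(x)\,c_1. \tag{4}$$

The following arms are of this type.

1. *Pass/fail interventions.* The latent process has any countable state space, arbitrary passive transitions and observations, and no passive reward. Activation runs a pass/fail test, whose result determines the reward and the law of the next latent state. Here $x$ is the posterior, $b(x)$ is the probability of passing, and $R=0$.
2. *Two latent states, revealed on activation.* The transition matrices are arbitrary, the reward depends on the latent state and the action, and passive rounds may give noisy observations. Both kernels map affine functions of the belief to affine functions, so $R$ and $c$ are affine.
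3. *Controlled restarts* [6] with any bounded rewards. Here $\nu_0=\nu_1$, and $b$ is an affine rescaling of $c$.

## 4 Collapsing Bandits: Whittle Indexability beyond Threshold Policies

We use the definition of indexability from [1]. Let $\mathcal B^*(m)=\{x:\Delta_m(x)<0\}$ be the set of states where every optimal policy is passive.

**Definition 2 (Indexability).** An arm is *indexable* if $\mathcal B^*(m)$ grows monotonically from $\emptyset$ to the whole state space as $m$ goes from $-\infty$ to $\infty$. Its *Whittle index* is $W(x)=\inf\{m:x\in\mathcal B^*(m)\}$.

An *interval* of $\mathcal B$ is the intersection of $\mathcal B$ with a real interval. In the terminology of [1], a *forward* threshold policy acts on low beliefs, a *reverse* one on high beliefs, and a *dual* one on a middle interval. For a standard arm, define

$$\kappa=\beta+\beta^2(q_0-\tau q_0).$$

**Theorem 1.** *For any $\beta\in(0,1)$, a standard arm with bounded rewards is indexable under each of the following conditions.*

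*(a) Its reward is a convex function $\rho$ on $[0,1]$, or a concave one.*

*(b) For every $m$, the set $\mathcal B^*(m)$ is a union of at most two intervals.*

*(c) $\kappa\le1$, or $q_0$ lies on chain 1.*

*Proof Sketch.* Indexability can fail only if there is a tie at which acting now does not increase the discounted number of activations. We extend a belief chain to real times and show that the relevant activation count is log-concave in the waiting time. It follows that such a tie requires $\kappa\ge1$ and five beliefs that are, in order, passive, active, passive, active and passive. The tie is the second of them. Conditions (a) and (b) exclude this configuration. Under (c), the same estimate shows that $\Delta_m$ is nonincreasing in $m$. ∎

Complete proofs of all results are in the appendices.

Taking $\rho(b)=b$ in (a) removes the hypothesis from Theorem 1 of [1]. Part (b) admits forward, reverse and dual thresholds, and some policies with three or four thresholds. Part (c) makes no assumption on the shape of the reward. It covers all $\beta$ when $q_0\le b_*$, which includes the split belief processes of [1]. It covers all standard arms when $\beta\le(\sqrt5-1)/2$. By Thm. 4(a), condition (c) is also necessary for an arm to be indexable for all bounded rewards.

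**Whittle Index Computation.** For binary-outcome arms we construct the index directly. Exchanging the outcomes if needed, assume $c_1\ge c_0$. Let $(X_t)$ be the passive chain, and for $\theta\in\mathbb R$ set

$$F_\theta(x)=\sup_\sigma\,\mathbb E_x\big[\beta^\sigma(b(X_\sigma)-\theta)\big].$$

The supremum is over stopping times $0\le\sigma\le\infty$, and never stopping pays $0$. Writing $\nu F$ for $\int F\,d\nu$, define

$$u(\theta)=\theta+\beta\nu_0F_\theta,\qquad v(\theta)=1-\theta-\beta\nu_1F_\theta,\qquad \Phi(\theta)=c_0+(c_1-c_0)\frac{u(\theta)}{u(\theta)+v(\theta)} .$$

**Theorem 2.** *Every binary-outcome arm is indexable. For each $x$, the equation $\theta+\beta PF_\theta(x)=b(x)$ has a unique root $\theta=\ell(x)$, and*

$$W(x)=\Phi(\ell(x)).$$

*Moreover, $\Delta_m(x)$ has the sign of $W(x)-m$. If $c_1>c_0$, then $\Phi$ is strictly increasing.*

*Proof Sketch.* At subsidy $\Phi(\theta)$, a positive multiple of $F_\theta$ solves Eq. 2. The main step is to show that $\Phi$ increases. We do this separately where $u\ge0$ and where $u\le0$, using a different normalization of the stopping problem in each region. ∎

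The function $\ell$ does not involve $\nu_0$ or $\nu_1$. Thus the restart distributions affect the values of the index, but not the order in which it ranks the states of an arm.

**Corollary 1.** *Consider a Collapsing Bandit arm with any $p_0,p_1,q_0,q_1\in[0,1]$ and rewards affine in the belief. Label the latent states so that $c_1\ge c_0$. For $b\in[0,1]$ put*

$$\theta=\min\Big\{b,\frac{b-\beta\tau b}{1-\beta}\Big\},\qquad t_\omega=\min\{t\ge0:\tau^tq_\omega\ge b\},\qquad f_\omega=\beta^{t_\omega}(\tau^{t_\omega}q_\omega-\theta),$$

*with $f_\omega=0$ if $t_\omega=\infty$. Then*

$$W(b)=c_0+(c_1-c_0)\,\frac{\theta+\beta f_0}{1+\beta f_0-\beta f_1}.$$

*This index is strictly increasing in $b$ if $c_1>c_0$.*

**Types of Optimal Policies.** For the reward $\rho(b)=b$, we have $c_\omega=\beta(q_\omega-p_\omega)/(1-\beta\lambda)$. By Cor. 1, a forward threshold policy is optimal when $q_1-q_0\le p_1-p_0$, and a reverse one is optimal otherwise. So dual thresholds are never needed for the linear reward, which is the question raised by Conjecture 1 of [1].

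They are needed for convex rewards. Take $\rho(b)=b^2$ and $(p_0,p_1,q_0,q_1)=(0.02,\,0.82,\,0.15,\,0.95)$. Then

$$c(b)=\text{const}-\frac{0.64\,\beta}{1-0.64\,\beta}\,(b-0.6625)^2 .$$

Its unique maximizer on $\mathcal B$ is the isolated point $\tau^2q_1=0.644$. For $m$ slightly below the maximum, the bound on $U_m$ after Eq. 2 gives $g_m<0$ at every other state, while $g_m(0.644)>0$. The optimal policy therefore acts only at $0.644$. For every $\beta$, this arm violates the single-threshold hypothesis and is indexable by Thm. 1(a).

**Average Reward.** Average optimality alone need not determine the action in a transient state. We therefore use the optimality equation

$$J+H=\max\{\,r(\cdot,0)+m+PH,\;\; r(\cdot,1)+QH\,\}. \tag{5}$$

If $J$ is a constant and $H$ is bounded, any policy attaining the maximum is average optimal from every state [14].

**Definition 3 (Average-reward indexability).** An arm is *average-indexable* if there is a bounded function $\overline W$ with the following property. For every $m$, Eq. 5 has a bounded solution for which acting attains the maximum where $\overline W>m$, and passivity attains it where $\overline W<m$.

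This gives average optimal policies whose passive sets increase with $m$. It does not assert that the maximizing action is unique. Write $\operatorname{sp}f=\sup f-\inf f$.

**Theorem 3.** *Let $\mathcal X$ be countable, and let $Q$ satisfy Eq. 3 with $\nu_0b>0$ and $\nu_1b<1$. Suppose the arm is indexable for all $\beta$ near $1$, and $\operatorname{sp}R$ stays bounded as $\beta\to1$. Then the arm is average-indexable. In particular, so is every standard arm with a convex or concave reward.*

## 5 Limits of Indexability

We now test the hypotheses of Thms. 1 and 2 on three constructions.

**Theorem 4.**

*(a) Fix standard transition probabilities and a discount factor that violate condition (c) of Thm. 1. There is a bounded reward $\rho$ for which the arm is not indexable, although every $\mathcal B^*(m)$ is a union of at most three intervals.*

*(b) Let $\beta=0.9$ and $(p_0,p_1,q_0,q_1)=(0.09,\,0.19,\,0.7,\,0.9)$. There is a smooth, strictly increasing reward with exactly one inflection point for which the arm is not indexable.*

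*(c) For every $\beta>1/2$, there is a non-indexable collapsing arm with three latent states whose reward depends only on the latent state.*

Part (a) shows that Thm. 1(c) is exact and that "two" cannot be replaced by "three" in Thm. 1(b). It also shows that Thm. 2 fails without Eq. 4. Part (b) shows that monotonicity cannot replace convexity or concavity in Thm. 1(a). Part (c) shows that Thm. 2 does not extend to three outcomes, so a three-state theorem such as that of [10] needs some restriction on the model.

## 6 Conclusion

Collapsing Bandits are indexable for all convex and all concave rewards, and one explicit condition decides whether they are indexable for all bounded rewards. When the gain is affine in the outcome probability, the passive dynamics can be arbitrary. We have not obtained a closed form for the index under nonlinear rewards. Nor do we address asymptotic optimality of the index policy, which in general needs more than indexability [15].

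## Appendix A: Proof of Theorem 1

The extreme subsidies are easy for any arm. If $m>\sup c$, then $U_m=0$ and $\Delta_m=c-m<0$. Now let $Z=\sum_t\beta^tQ^tc$. If $m<\inf(Z-\beta PZ)$, then $U_m=Z-m/(1-\beta)$ solves Eq. 2, and $\Delta_m=Z-\beta PZ-m>0$. So only the monotonicity of $\mathcal B^*(m)$ needs proof. Note that $U_m$ and $\Delta_m$ are Lipschitz in $m$.

Identify a stationary policy with its active set $S\subseteq\mathcal B$. Let $N^S(b)$ be its expected discounted number of activations from $b$. For $x\in[0,1]$ and $b\in\mathcal B$, define

$$h^S(x)=1+\beta\big[(1-x)N^S(q_0)+xN^S(q_1)\big],\qquad w^S(b)=h^S(b)-\beta N^S(\tau b).$$

The function $h^S$ is affine, with values in $[1,1/(1-\beta)]$. We have $N^S=h^S$ on $S$, and $N^S(b)=\beta N^S(\tau b)$ off $S$. The *marginal work* $w^S(b)$ compares acting at $b$ with waiting, when $S$ is followed afterwards. Put $A_m=\{b:\Delta_m(b)\ge0\}$.

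**Lemma 1.** *Fix $m$, and suppose $w^{A_m}\ge0$ at every tie. Then, for every $b\in\mathcal B$, the left derivative of $m'\mapsto\Delta_{m'}(b)$ at $m$ equals $-w^{A_m}(b)$.*

*Proof.* Write $N=N^{A_m}$ and $h=h^{A_m}$. Let $S$ be any optimal policy at $m$. Then $S\subseteq A_m$, and $A_m\setminus S$ consists of ties. Hence $N=h$ on $S$, and $N(b)\ge\beta N(\tau b)$ off $S$. Iterating the evaluation operator of $S$ gives $N\ge N^S$.

Let $m_n\uparrow m$. In Eq. 2, the value of a fixed policy $S$ is affine in the subsidy, with slope $-N^S$. Using each of $A_m$ and $A_{m_n}$ at the other's subsidy gives

$$N\le\frac{U_{m_n}-U_m}{m-m_n}\le N^{A_{m_n}} .$$

Since $\mathcal B$ is countable, every subsequence has a further subsequence along which $A_{m_n}$ converges pointwise to some set $S$. By continuity of $\Delta$, this $S$ is optimal at $m$. Only finitely many states are reachable in a given number of rounds, so $N^{A_{m_n}}\to N^S\le N$ pointwise.

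The difference quotient therefore tends to $N$. Substituting into $\Delta_m=c-m+\beta(Q-P)U_m$ proves the claim. ∎

The next lemma does not involve the rewards.

**Lemma 2.** *Let $b\in S\subseteq\mathcal B$ and $\sigma=\min\{t\ge1:\tau^tb\in S\}$. Suppose $w^S(b)\le0$. Then:*

*(i) $q_0$ is not on chain 1, and $\kappa\ge1$. If $w^S(b)<0$, then $\kappa>1$.*

*(ii) $\sigma<\infty$, and there are $z_1,z_2,z_3\in\mathcal B\setminus S$ with*

$$z_1>b>z_2>\tau^\sigma b>z_3>b_* .$$

*Proof.* Drop the superscript $S$. If $\sigma=\infty$, then $w(b)=h(b)>0$. So $\sigma<\infty$, and with $b'=\tau^\sigma b$ the hypothesis reads

$$h(b)\le\beta^\sigma h(b'). \tag{6}$$

Since $h(b')-h(b)=(1-\lambda^\sigma)(h(b_*)-h(b))$, we get $h(b)<h(b_*)$.

Thus $h$ is not constant. Let $j\in\{0,1\}$ be the endpoint of $[0,1]$ at which it is smallest. Then $b$ lies strictly on the same side of $b_*$ as $j$. We have $h(j)=1+\beta N(q_j)$ and $h(j)<h(1-j)\le1/(1-\beta)$. Hence

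$$N(q_j)<h(j)\le h(q_j). \tag{7}$$

*Step 1: interpolating chain $j$.* If $j=0$, then $b<b_*$, so $b$ is on chain 0. If $j=1$, then $b_*<b\le q_1$. In both cases $b=b_*+\lambda^\xi(q_j-b_*)$ for a real $\xi\ge0$. The number $\xi$ is an integer exactly when $b$ is on chain $j$. For real $s\ge0$, define

$$\varphi(s)=\beta^s\,h\big(b_*+\lambda^s(q_j-b_*)\big)=\beta^s\big(h(b_*)-C\lambda^s\big),\qquad C=h(b_*)-h(q_j)>0 .$$

The second factor is positive, increasing and concave, so $\log\varphi$ is concave. Eq. 6 says that $\varphi(\xi)\le\varphi(\xi+\sigma)$. By log-concavity, $\varphi(0)\le\varphi(\xi)$, and

$$\varphi(s)\ge\varphi(0)\quad(0\le s\le\xi+\sigma),\qquad\qquad \varphi(\xi+1)\ge\varphi(\xi). \tag{8}$$

The last inequality is strict if $w(b)<0$.

Let $T=\min\{t\ge0:\tau^tq_j\in S\}$. Then $N(q_j)=\varphi(T)$, where $\varphi(\infty)=0$. Eq. 7 gives $\varphi(T)<\varphi(0)$, so $T>\xi+\sigma$ by Eq. 8. If $\xi$ were an integer, $b\in S$ would give $T\le\xi$.

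Hence $b$ is not on chain $j$. It follows that $j=1$, that $b$ is on chain 0 with $q_0\ge b>b_*$, and that $q_0$ is not on chain 1.

In particular, $h$ is decreasing. Chain 0 first enters $S$ at some belief $y\ge b$, so $N(q_0)\le h(y)\le h(b)$. Therefore

$$h(0)\le1+\beta h(b). \tag{9}$$

*Step 2: the bound on $\kappa$.* By Eq. 9 and $h(1)\ge1$, we have $h(0)-h(1)\le\beta h(b)$. Also $0<b-\tau b\le q_0-\tau q_0$. The last inequality of Eq. 8 gives

$$h(b)\le\beta h(\tau b)=\beta\big[h(b)+(h(0)-h(1))(b-\tau b)\big]\le\kappa\,h(b).$$

The first inequality is strict if $w(b)<0$. This proves (i).

*Step 3: $T>\xi+\sigma+1$.* Suppose instead that $\xi+\sigma<T\le\xi+\sigma+1$. Since $\beta^{-s}\varphi(s)$ increases,

$$N(q_1)=\varphi(T)\ge\beta\varphi(\xi+\sigma)\ge\beta\varphi(0)\ge\beta h(1).$$

So $h(1)\ge1+\beta^2h(1)$. On the other hand, Eq. 6 gives $h(b)\le\beta h(0)$, and then Eq. 9 gives $h(0)\le1+\beta^2h(0)$. Together these imply

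$$h(0)\le\frac1{1-\beta^2}\le h(1),$$

which contradicts $h(1)<h(0)$.

Now take $z_1=q_1$, $z_2=\tau^{\lceil\xi\rceil}q_1$ and $z_3=\tau^{\lceil\xi\rceil+\sigma}q_1$. All three exponents are less than $T$, so these beliefs lie outside $S$. They are ordered as in (ii) because $\xi$ is not an integer and $\sigma\ge1$. ∎

**Proof of Theorem 1(c).** By Lemma 2(i), $w^S(b)\ge0$ whenever $b\in S$. Suppose $b\notin S$, and put $S'=S\cup\{b\}$. Let $O^S\ge1$ be the expected discounted number of visits to $b$, starting from $b$, under $S$. The evaluation equations of $S$ and $S'$ differ only at $b$. Subtracting them in the two possible orders gives

$$N^{S'}(b)-N^S(b)=w^S(b)\,O^{S'}=w^{S'}(b)\,O^S .$$

So $w^S(b)\ge0$ in this case too. By Lemma 1, the Lipschitz function $m\mapsto\Delta_m(b)$ has a nonpositive left derivative everywhere. It is therefore nonincreasing, and $\mathcal B^*(m)$ is monotone. ∎

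**Proof of Theorem 1(a) and (b).** It suffices to show that, for every $m$,

$$w^{A_m}(b)>0\quad\text{at every tie } b. \tag{10}$$

Indeed, suppose $\Delta_{m'}(b)<0\le\Delta_{m''}(b)$ with $m'<m''$. Let $m$ be the first subsidy in $(m',m'']$ at which $b$ is a tie. By Lemma 1 and Eq. 10, the advantage at $b$ is positive just to the left of $m$. This contradicts the choice of $m$.

Suppose Eq. 10 fails at a tie $b$. Apply Lemma 2(ii) with $S=A_m$, and write $b'=\tau^\sigma b$. The beliefs $z_1,z_2,z_3$ lie in $\mathcal B^*(m)$ and are separated by $b,b'\in A_m$. This contradicts condition (b).

For condition (a), let $L(x)=(1-x)V_m(q_0)+xV_m(q_1)$ and

$$f(x)=\beta L(x)-\beta^2L(\tau x)-m-\beta\rho(\tau x),\qquad x\in[0,1].$$

On $\mathcal B$ we have $V_m=\rho+\beta L-\min\{\Delta_m,0\}$ and $\Delta_m(x)=\beta L(x)-m-\beta V_m(\tau x)$. Hence

$$\Delta_m(x)=f(x)+\beta\min\{\Delta_m(\tau x),0\}. \tag{11}$$

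*Convex $\rho$.* Here the active set is an interval, by the same reasoning as in [1, 5]. The function $f$ is concave. The right side of Eq. 11 defines a contraction on bounded functions on $[0,1]$, and it preserves concavity. Its fixed point is concave and agrees with $\Delta_m$ on $\mathcal B$. Since $b'<z_2<b$, we get $\Delta_m(z_2)\ge0$, a contradiction.

*Concave $\rho$.* Now $f$ is convex. Let $\delta<0$ be the infimum of $\Delta_m$ on the orbit $\{\tau^tz_3:t\ge0\}$. If $f$ were nonnegative on this orbit, Eq. 11 would give $\delta\ge\beta\delta$, which is false. So $f(z)<0$ for some $z\le z_3<b'$.

Also $f(b')\ge\Delta_m(b')\ge0$. By convexity, $f>0$ on $(b',1]$. We have $\Delta_m(\tau^tb)<0$ for $0<t<\sigma$, and $\tau^tb>b'$ for $0\le t<\sigma$. Iterating Eq. 11 gives

$$0=\Delta_m(b)=\sum_{t=0}^{\sigma-1}\beta^tf(\tau^tb)>0,$$

a contradiction. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

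**Proof of Theorem 2.** The stopping value satisfies

$$F_\theta=\max\{b-\theta,\ \beta PF_\theta\},\qquad (-\theta)^+\le F_\theta\le(1-\theta)^+ . \tag{12}$$

It is a supremum of affine functions of $\theta$ with slopes in $[-1,0]$, so it is nonincreasing and 1-Lipschitz in $\theta$. Thus $\theta\mapsto\theta+\beta PF_\theta(x)$ is continuous and increases at rate at least $1-\beta$. This shows that $\ell(x)$ is well defined.

For the same reason, $u$ is strictly increasing and $v$ is strictly decreasing. By Eq. 12, $|\nu_1F_\theta-\nu_0F_\theta|\le1$, so $1-\beta\le u+v\le1+\beta$.

If $c_0=c_1$, then $U_m=(c_0-m)^+/(1-\beta)$ and $\Delta_m=c_0-m$, as claimed. Assume from now on that $c_1>c_0$.

*Step 1: solving Eq. 2.* Fix $\theta$. Put $\gamma=(c_1-c_0)/(u+v)>0$ and

$$m=\Phi(\theta)=c_0+\gamma u=c_1-\gamma v .$$

Then

$$c_0-m+\beta\gamma\,\nu_0F_\theta=-\gamma\theta,\qquad c_1-m+\beta\gamma\,\nu_1F_\theta=\gamma(1-\theta).$$

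Average these two identities with weights $1-b(x)$ and $b(x)$. By Eqs. 3 and 4, the result is $c-m+\beta Q(\gamma F_\theta)=\gamma(b-\theta)$. By Eq. 12, $\gamma F_\theta$ solves Eq. 2, so it equals $U_m$. Hence

$$\Delta_{\Phi(\theta)}(x)=\gamma\,\big[b(x)-\theta-\beta PF_\theta(x)\big], \tag{13}$$

which has the sign of $\ell(x)-\theta$.

*Step 2: $\Phi$ is an increasing bijection of $\mathbb R$.* The function $\Phi$ is continuous. For $\theta\ge1$ we have $F_\theta=0$, so $\Phi(\theta)=c_0+(c_1-c_0)\theta$. As $\theta\to-\infty$, we have $u\le\theta+\beta(1-\theta)\to-\infty$, so $\Phi\to-\infty$.

For $\theta<1$ we have $v\ge(1-\beta)(1-\theta)>0$ and $u/v>-1$. It is therefore enough to show that $u/v$ strictly increases on $(-\infty,1)$. On the interval where $u\ge0$, this follows from the monotonicity of $u$ and $v$.

On the interval where $u\le0$, use the increasing change of variable $y=1/(1-\theta)$. The function

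$$G_y(x):=yF_\theta(x)=\sup_\sigma\mathbb E_x\big[\beta^\sigma\big(1-y(1-b(X_\sigma))\big)\big]$$

is nonincreasing and 1-Lipschitz in $y$, and

$$\frac uv=\frac{y-1+\beta\nu_0G_y}{1-\beta\nu_1G_y}.$$

The numerator is nonpositive and strictly increasing. The denominator is positive and nondecreasing. So the ratio strictly increases. The two intervals meet at the zero of $u$, which completes Step 2.

Every subsidy is thus $\Phi(\theta)$ for a unique $\theta$. By Eq. 13, $\Delta_m(x)$ has the sign of $\Phi(\ell(x))-m$. ∎

**Proof of Corollary 1.** Take $\mathcal X=[0,1]$, and let $\nu_\omega$ be the point mass at $q_\omega$. Let $b_*$ be a fixed point of $\tau$; now $\lambda\in[-1,1]$. We have $\theta\le\ell(b)$ exactly when $b-\theta\ge\beta^t(\tau^tb-\theta)$ for all $t\in\{1,2,\dots,\infty\}$. Therefore

$$\ell(b)=\inf_{1\le t\le\infty}\big[b_*+k_t(b-b_*)\big],\qquad k_t=\frac{1-(\beta\lambda)^t}{1-\beta^t},\quad k_\infty=1 .$$

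Since $(\beta\lambda)^t\le\beta^t$, we have $k_t\ge1$. Since $\sum_{i<t}(\beta\lambda)^i\le\sum_{i<t}\beta^i$, we have $k_t\le k_1$. So the infimum is attained at $t=\infty$ or $t=1$, and

$$\ell(b)=\min\Big\{b,\frac{b-\beta\tau b}{1-\beta}\Big\}.$$

This is strictly increasing in $b$. At $\theta=\ell(b)$, it is therefore optimal to stop at the first belief that is at least $b$. Thus $F_\theta(q_\omega)=f_\omega$, and Thm. 2 gives the formula. ∎

## Appendix C: Proof of Theorem 3

We first bound $\operatorname{sp}V_m$ uniformly in $m$ and in $\beta$ near $1$. The gain $c$ is uniformly bounded, because $\operatorname{sp}R$ is. Put $D=\nu_1U_m-\nu_0U_m$. By Eqs. 2 and 3,

$$g_m=c-m+\beta\nu_0U_m+\beta Db,\qquad g_m^+\le U_m\le(\sup g_m)^+ .$$

If $D\ge0$, then

$$D\le(\sup g_m)^+-(\nu_0g_m)^+\le\sup g_m-\nu_0g_m\le\operatorname{sp}c+(1-\nu_0b)D .$$

So $D\le\operatorname{sp}c/\nu_0b$. If $D<0$, the symmetric argument gives $|D|\le\operatorname{sp}c/(1-\nu_1b)$. Since $\operatorname{sp}U_m\le\operatorname{sp}g_m\le\operatorname{sp}c+|D|$, we obtain $\operatorname{sp}V_m\le C$ for a constant $C$ independent of $m$ and $\beta$.

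By Eq. 1, $|\Delta_m+m|\le2\sup|r|+C$. The discounted indices $W_\beta$ are therefore uniformly bounded. Choose $\beta_n\to1$ such that $W_{\beta_n}$ converges pointwise to a function $\overline W$.

Fix $m$ and a state $x_0$. Along a further subsequence, $V_m-V_m(x_0)$ converges pointwise to a bounded $H$, and $(1-\beta_n)V_m(x_0)$ converges to some $J$. By bounded convergence, Eq. 1 yields Eq. 5. Moreover, $\Delta_m(x)$ converges to the active term minus the passive term of Eq. 5.

If $\overline W(x)>m$, then $\Delta_m(x)\ge0$ for all large $n$. If $\overline W(x)<m$, then $\Delta_m(x)<0$ for all large $n$. Passing to the limit verifies Def. 3.

Finally, consider a standard arm with a convex or concave $\rho$. It has $\nu_0b=q_0>0$ and $\nu_1b=q_1<1$. The closure of $\mathcal B$ is a compact subset of $(0,1)$, so $\rho$ is Lipschitz there, say with constant $K$. Then

$$\Big|R(b)-\frac{\rho(b_*)}{1-\beta}\Big|\le\frac K{1-\lambda},$$

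so $\operatorname{sp}R$ stays bounded. Thm. 1(a) supplies discounted indexability. ∎

## Appendix D: Proof of Theorem 4

In parts (a) and (b), $\kappa>1$ and $q_0$ is not on chain 1. So $q_0>b_*$, and the two chains are disjoint. The set $\mathcal B'=\mathcal B\setminus\{q_0,\tau q_0\}$ contains $q_1$ and is closed under $\tau$.

**Lemma 3.** *In this setting, for every $\eta>0$ there is an $\varepsilon_0>0$ with the following property. Suppose that, for some $m_0$ and some $0<\varepsilon<\varepsilon_0$,*

$$c(\tau q_0)=m_0,\qquad c(q_0)=m_0+\varepsilon,\qquad c\le m_0-\eta\ \text{ on }\mathcal B' .$$

*Then $\Delta_{m_1}(q_0)<0<\Delta_{m_0}(q_0)$ for some $m_1<m_0$. In particular, the arm is not indexable.*

*Proof.* Let $m=m_0-y$, with $0\le y,\varepsilon\le(1-\beta)\eta/3$. Then $U_m\le(y+\varepsilon)/(1-\beta)$. On $\mathcal B'$ this gives $g_m\le(y+\varepsilon)/(1-\beta)-\eta<0$. Hence $U_m=0$ on $\mathcal B'$.

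It follows that $U_m(\tau q_0)=y+\beta(1-\tau q_0)U_m(q_0)$, and so

$$U_m(q_0)=\max\big\{\beta y+\beta^2(1-\tau q_0)U_m(q_0),\;\; y+\varepsilon+\beta(1-q_0)U_m(q_0)\big\}.$$

The passive and active terms are increasing affine contractions of $U_m(q_0)$. Their fixed points are

$$U^{\rm p}=\frac{\beta y}{1-\beta^2(1-\tau q_0)},\qquad U^{\rm a}=\frac{y+\varepsilon}{1-\beta(1-q_0)} .$$

Thus $U_m(q_0)=\max\{U^{\rm p},U^{\rm a}\}$, and $\Delta_m(q_0)$ has the sign of $U^{\rm a}-U^{\rm p}$. Clearing denominators, this is the sign of

$$\varepsilon\big(1-\beta^2(1-\tau q_0)\big)-y(\kappa-1).$$

The expression is positive at $y=0$. It is negative at $y=(1-\beta)\eta/3$ when $\varepsilon$ is small enough. ∎

**Proof of (a).** Prescribe $c(q_0)=\varepsilon$, $c(\tau q_0)=0$ and $c=-1$ on $\mathcal B'$. To realize this gain, set

$$R(q_0)=R(q_1)=0,\qquad R(\tau b)=-c(b)/\beta\quad(b\in\mathcal B).$$

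This defines $R$ on $\mathcal B$, because the chains are disjoint. The bounded reward $\rho(b)=R(b)-\beta R(\tau b)$ has passive value $R$ and gain $c$. By Lemma 3, the arm is not indexable for small $\varepsilon>0$.

It remains to count intervals. Fix any $m$. On $\mathcal B'$ the function $g_m$ is affine, say $g_m(b)=\alpha+\gamma(b-b_*)$. Acting at $b\in\mathcal B'$ is optimal exactly when $g_m(b)\ge\beta^tg_m(\tau^tb)$ for all $t\in\{1,2,\dots,\infty\}$, that is, when

$$\alpha(1-\beta^t)+\gamma(1-\beta^t\lambda^t)(b-b_*)\ge0\quad\text{for all such }t .$$

The coefficients of $b$ all have the sign of $\gamma$. So $\mathcal B^*(m)\cap\mathcal B'$ is an interval of $\mathcal B'$, possibly empty. Inserting each of the two remaining beliefs adds at most one interval. ∎

**Proof of (b).** Here $\lambda=b_*=0.1$ and $\kappa=0.9+0.81\cdot0.54>1$. Chain 1 is $0.9,\,0.18,\,0.108,\,0.1008,\dots$ and chain 0 is $0.7,\,0.16,\,0.106,\dots$.

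Begin with $\rho(b)=Kb+\mathbf 1\{b>0.107\}$. Let $R_0$ be the passive value of the indicator term. It equals $2.71$ at $0.9$, equals $1.9$ at $0.7$ and $0.18$, equals $1$ at $0.16$ and $0.108$, and vanishes elsewhere on $\mathcal B$. The passive value of the linear term has slope $K/0.91$. With $\Lambda=0.81+K/9.1$, we get

$$c(b)=\text{const}+\beta\,\big[\Lambda b-R_0(\tau b)\big].$$

The bracket takes the following values.

| $b$ | $0.9$ | $0.7$ | $0.18$ | $0.16$ | $b\le0.108$ |
|---|---|---|---|---|---|
| $\Lambda b-R_0(\tau b)$ | $0.9\Lambda-1.9$ | $0.7\Lambda-1$ | $0.18\Lambda-1$ | $0.16\Lambda$ | $\Lambda b$ |

For $50/27<\Lambda\le2$, we have $c\le c(0.16)-0.08$ on $\mathcal B'$, and

$$c(0.7)-c(0.16)=\beta(0.54\Lambda-1)>0 .$$

Choose $K>0$ so that $\Lambda$ is just above $50/27$. Lemma 3, with $\eta=0.08$, gives $m_1<m_0$ with $\Delta_{m_1}(q_0)<0<\Delta_{m_0}(q_0)$.

Now let

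$$\rho_n(b)=Kb+\frac1{1+e^{-n(b-0.107)}} .$$

Each $\rho_n$ is smooth and strictly increasing, with exactly one inflection point. Every point of $\mathcal B$ is at distance at least $0.001$ from $0.107$, so $\rho_n\to\rho$ uniformly on $\mathcal B$. Since $\Delta_m$ is continuous in the reward under the supremum norm, both strict inequalities hold for $\rho_n$ when $n$ is large. ∎

**Proof of (c).** Let the latent transitions be deterministic:

$$\text{passive: } 0\to0,\ 1\to1,\ 2\to1;\qquad\text{active: } 0\to2,\ 1\to1,\ 2\to0 .$$

The beliefs that can follow an activation are the three point masses, which we identify with the latent states. Choose

$$y_1>\frac{1-\beta}{2\beta-1},\qquad C>\frac{1+y_1}{1-\beta}.$$

Put $R=(1,\,0,\,1-C)/\beta$, and give both actions the reward $R-\beta PR$. The gain is then $c=(-C,\,0,\,1)$.

Let $m=-y$ with $0\le y\le y_1$. Since $U_m\le(1+y)/(1-\beta)$, we have $g_m(0)<0$, and so $U_m(0)=0$. Also $U_m(1)=y/(1-\beta)$. Therefore

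$$\Delta_m(2)=1+y-\frac{\beta y}{1-\beta}=1-\frac{2\beta-1}{1-\beta}\,y .$$

This is negative at $m=-y_1$ and positive at $m=0$, so the arm is not indexable. ∎
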